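\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Smallest Windows for Strongly Consistent Estimation of a Pointwise H\"older Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z(t)=\Phi(t,X(t))$, where $X$ is a multifractional Brownian motion with a $C^2$ exponent $H$, and $\Phi$ is an unknown $C^2$ function with $|\partial_y\Phi|$ bounded above and away from zero. Peng and Zhao estimate $H(t_0)$ strongly consistently from about $\sqrt n$ or more consecutive points of a grid of mesh of order $1/n$. We determine how small this window can be. Under mild conditions on its radius, we give a necessary and sufficient condition for their estimator. For nondecreasing window sizes it asks that the size grow faster than $\log\log n$, and no affine invariant estimator needs less. Without invariance a fixed number $m$ of consecutive increments can suffice. It does so if and only if $mH(t_0)>1$ when $t_0$ is rational, and if and only if $mH(t_0)>2$ when $t_0$ is irrational. Otherwise, every estimator that is consistent in probability for fractional Brownian motions has almost surely all of $[H(t_0),\min\{1,H(t_0)+1/m\}]$ as limit points. For fixed $m$ we also give a sharp lower bound on the Hausdorff dimension of the set of times at which a given wrong value is a limit point.
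\end{abstract}

\section{Introduction}

Multifractional Brownian motion (mBm, see \cite{PLV,BJR}) is obtained from fractional Brownian motion (fBm) by letting the Hurst index depend on time. We use the harmonizable form
\begin{equation}\label{mBm}
X(t)=B_{H(t)}(t),\qquad B_\alpha(t)=\int_\R\frac{e^{it\xi}-1}{|\xi|^{\alpha+1/2}}\ud\widetilde W(\xi),
\end{equation}
where $\widetilde W$ is the Fourier transform of a real white noise. The function $H$ is the pointwise H\"older exponent (PHE) of $X$.

Peng and Zhao \cite{PZ} model a stock price as an unknown function $\Phi(t,X(t))$. They estimate $H(t_0)$ by localized generalized quadratic variations (LGQV), computed in a window of radius $v(n)$ around $t_0$. Their Theorem 4.2(2) gives almost sure convergence under an upper bound on $v(n)$ and the condition
\begin{equation}\label{PZcond}
\sum_n\frac1{(nv(n))^2}<\infty .
\end{equation}
Roughly, the window must hold more than $\sqrt n$ observations. Short moving windows are common in financial work (see e.g. \cite{BPP}), so it is natural to ask how far (\ref{PZcond}) can be relaxed, for the LGQV estimator and for any other. Our results are the following.
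\begin{enumerate}
\item We find the exact replacement for (\ref{PZcond}), under mild conditions on $v$. It is sufficient for the LGQV estimator. It is necessary for every \emph{scale-free} estimator, that is, every estimator unchanged by increasing affine maps of the data (Theorem \ref{th1}).
\item For arbitrary estimators we find the least number of consecutive increments that permits strong consistency. It is finite, and it depends on whether $t_0$ is rational. Below that number we identify the smallest possible set of limit points (Theorem \ref{th2}).
\item With any fixed number of increments, convergence fails at exceptional times. We bound their Hausdorff dimension from below for all estimators that are uniformly consistent in probability for fBm, and show that the bound is attained (Theorem \ref{th3}).
\end{enumerate}
The table gives the number $m$ of increments in the window that is necessary and sufficient for almost sure convergence. The first row assumes that $nv(n)$ increases to infinity, that $v(n)$ is polynomially small and that $v(2n)=O(v(n))$. In the second row, necessity refers to fixed $m$.
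\begin{center}\small
\begin{tabular}{l|c|c|c}
\hline
Estimators&Rational $t_0$&Irrational $t_0$&Uniformly in $t$\\ \hline
Scale-free&$m/\log\log n\to\infty$&$m/\log\log n\to\infty$&$m/\log n\to\infty$\\
Arbitrary&$m>1/H(t_0)$&$m>2/H(t_0)$&$m\to\infty$\\ \hline
\end{tabular}
\end{center}

Sections \ref{model} and \ref{est} describe the model and the estimators. The theorems are stated in Section \ref{main} and illustrated in Section \ref{ex}. Section \ref{con} concludes. The proofs are in Section \ref{proofs}, except for four Gaussian lemmas proved in the Appendix.

\section{The class of multifractional processes}\label{model}

We first recall earlier work. Local quadratic variation estimators of the PHE were developed by Benassi et al. \cite{BCI}, Ayache and L\'evy V\'ehel \cite{ALV} and Coeurjolly \cite{Coe}. Bardet and Surgailis \cite[Theorems 1 and 3]{BS} prove strong consistency of increment ratio and quadratic variation estimators for a class of Gaussian processes. Their conditions also require more than $\sqrt n$ observations per window. Jin et al. \cite{JPS} treat an mBm hidden by an unknown function. Shen and Hsing \cite{SH} obtain minimax rates for mBm, and Mies and Wilkens \cite{MW} obtain rates for a variant with a rough Hurst function. We know of no earlier necessary condition on the window for strong consistency.

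Thresholds of this kind are known in other problems. The order $\log\log n$ governs the strong pointwise consistency of nearest neighbor estimates (Devroye \cite{Dev}). The order $\log n$ governs moving averages (Erd\H os and R\'enyi \cite{ER}). Dudley \cite{Dud} and Fernandez de la Vega \cite{Vega} found the sharp mesh condition for the Brownian quadratic variation along non-nested partitions. Theorem \ref{th1} belongs with these results. Theorems \ref{th2} and \ref{th3} are closer to the question of whether a Gaussian field hits points (see Dalang et al. \cite{DMX}), and to the fast points of Orey and Taylor \cite{OT}.

We work in the model of \cite{PZ}:
\begin{equation}\label{Z}
Z(t)=\Phi(t,X(t)),\qquad t\in[0,1],
\end{equation}
where
\begin{description}
\item[$-$] $X$ is given by (\ref{mBm}), and $H\in C^2([0,1])$ has range $[H_*,H^*]\subset(0,1)$;
\item[$-$] $\Phi$ is an unknown deterministic $C^2$ function with $0<c_1\le|\partial_y\Phi|\le c_2$;
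\item[$-$] at stage $n$ only the current uniform grid is observed, and $n$ runs through all large integers.
\end{description}
In particular the model contains $Z=B_\alpha$ for every $\alpha\in(0,1)$.

\section{Local estimators of the PHE}\label{est}

Throughout, $t_0\in(0,1)$, and $I\subset(0,1)$ is a compact interval of positive length unless stated otherwise.
\begin{itemize}
\item The radius $v(n)$ and the size $w(n)=nv(n)$ of a growing window satisfy
\begin{equation}\label{V}
w(n)\to\infty,\qquad v(n)=O(n^{-\gamma_0})\ \text{ for some }\gamma_0>0.
\end{equation}
Both properties follow from the assumptions of \cite[Theorem 4.2]{PZ}.

\item Fix a nonzero filter $a\in\R^{p+1}$ with $\sum_ka_k=\sum_kka_k=0$. For a function $f$ put
$$
V_n(f,t)=\frac1{2w(n)}\sum_{i:\,|i/n-t|\le v(n)}\Big(\sum_{k=0}^pa_kf\Big(\frac{i+k}n\Big)\Big)^2.
$$
The LGQV estimator of \cite{PZ} can then be written as
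$$
\widehat H_n(t)=\frac12\log_2\frac{V_n(Z,t)}{V_{2n}(Z,t)}.
$$

\item An estimator $T_n(t)$ is \emph{scale-free with radius $v$} if, for some constant $L\ge1$, it is a Borel function of $\{Z(i/2n):|i/2n-t|\le Lv(n)\}$ that is unchanged when $Z$ is replaced by $bZ+b'$, with $b>0$ and $b'\in\R$. The LGQV estimator is of this kind when $v(2n)=O(v(n))$. So are increment ratio and rank statistics.

\item Fix integers $m\ge1$ and $0\le l\le m$. The \emph{fixed window} of $t$ is
$$
\tau_n(t)=(\tau_0,\ldots,\tau_m),\qquad \tau_k=\frac{\lfloor nt\rfloor-l+k}n .
$$
An \emph{$m$-increment estimator} is a Borel function $T_n(t)$ of $Z(\tau_0),\ldots,Z(\tau_m)$. The function may depend on $n$ and $\lfloor nt\rfloor$. An example is
$$
\check H_n(t)=\min\Big\{1,\ -\frac1{2\log n}\log\sum_{k=1}^m\big(Z(\tau_k)-Z(\tau_{k-1})\big)^2\Big\},
$$
a fixed-window form of the classic quadratic variation estimator that serves as a benchmark in \cite{PZ}.

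\item An estimator is \emph{fBm-consistent on $I$} if, for all $\beta\in(0,1)$ and $\eta>0$,
$$
\sup_{t\in I}\PP\big(|T_n(t)-\beta|>\eta\big)\longrightarrow0\qquad\text{when }Z=B_\beta .
$$
It is fBm-consistent at $t_0$ if this holds with $I=\{t_0\}$.
\end{itemize}
Almost sure convergence for all fBms, at $t_0$ or uniformly on $I$, implies fBm-consistency there. Assuming fBm-consistency in a lower bound therefore excludes no strongly consistent estimator.

\section{Strongly consistent estimation of the PHE}\label{main}

Let $w_j^*=\min\{w(n):2^j\le n<2^{j+1}\}$. The condition that replaces (\ref{PZcond}) is
\begin{equation}\label{star}
\sum_je^{-\eps w_j^*}<\infty\qquad\text{for every }\eps>0 .
\end{equation}

\begin{theorem}\label{th1}
Consider the model (\ref{Z}), and let $v$ satisfy (\ref{V}).
\begin{description}
\item[(1)] If (\ref{star}) holds, then $\widehat H_n(t_0)\to H(t_0)$ almost surely.
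\item[(2)] Suppose that (\ref{star}) fails, and let $\alpha\in(0,1)$. Let $T_n$ be scale-free with radius $v$ and fBm-consistent at $t_0$. There is $\delta>0$ such that, when $Z=B_\alpha$, almost surely every point of $[\alpha-\delta,\alpha]$ is a limit point of $T_n(t_0)$. If $v(2n)=O(v(n))$, the same conclusion holds for $\widehat H_n(t_0)$ under every $(H,\Phi)$ with $H(t_0)=\alpha$.
\item[(3)] If $w(n)/\log n\to\infty$, then $\sup_I|\widehat H_n-H|\to0$ almost surely. Otherwise, every estimator that is scale-free with radius $v$ and fBm-consistent on $I$ satisfies $\limsup_n\sup_I|T_n-\alpha|>0$ almost surely when $Z=B_\alpha$.
\end{description}
\end{theorem}

We compare this with \cite[Theorem 4.2(2)]{PZ}.
\begin{enumerate}
\item Condition (\ref{PZcond}) implies (\ref{star}), because $e^{-\eps x}\le C_\eps x^{-2}$.
\item Condition (\ref{star}) holds if $w(n)/\log\log n\to\infty$. For nondecreasing $w$ the converse is true, since (\ref{star}) then forces $je^{-\eps w_j^*}\to0$ for every $\eps$.
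\item The simulations in \cite{PZ} use $v(n)=n^{-1/2}(\log n)^{-2/3}$. This radius violates (\ref{PZcond}), but it is covered by parts (1) and (3).
\end{enumerate}

Our main result concerns estimators with no invariance. Put
$$
d(t_0)=1\ \text{ if $t_0$ is rational},\qquad d(t_0)=2\ \text{ if $t_0$ is irrational}.
$$

\begin{theorem}\label{th2}
Let $(H,\Phi)$ be any pair in the model (\ref{Z}), and let $\alpha=H(t_0)$.
\begin{description}
\item[(1)] If $m\alpha>d(t_0)$, then $\check H_n(t_0)\to\alpha$ almost surely.
\item[(2)] If $m\alpha\le d(t_0)$, let $T_n$ be any $m$-increment estimator that is fBm-consistent at $t_0$. Almost surely, the set of limit points of $T_n(t_0)$ contains
$$
\big[\alpha,\ \min\{1,\alpha+1/m\}\big].
$$
For $T_n=\check H_n$ it equals this interval.
\end{description}
\end{theorem}

The number $d(t_0)$ counts parameters. For $N\le n<2N$, the window magnified by $N$ is determined by its spacing $N/n$ and by its offset, the fractional part $\{nt_0\}$. The offset takes finitely many values if $t_0$ is rational, and is a second parameter otherwise. The normalized increments thus sample an $\R^m$-valued Gaussian field with $d(t_0)$ parameters and regularity $\alpha$. When $m\alpha\le d(t_0)$, this field comes polynomially close to zero for infinitely many $N$. The data then resemble a typical sample of a smoother fBm. The failure in the critical case $m\alpha=d(t_0)$ is analogous to Spitzer's test for planar Brownian motion \cite{Spi}.

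To describe exceptional times, put for $\alpha<\beta$
$$
D_m(\alpha,\beta)=\min\Big\{1,\ 1-(\beta-\alpha)\Big(m-\frac2\alpha\Big),\ 2-m(\beta-\alpha)\Big\},
$$
and let $\dim$ denote Hausdorff dimension.

\begin{theorem}\label{th3}
In the model (\ref{Z}), let $\max_IH<\beta<1$ and $D=\max_{t\in I}D_m(H(t),\beta)$.
\begin{description}
\item[(1)] If $D>0$, every $m$-increment estimator that is fBm-consistent on $I$ satisfies, almost surely,
$$
\dim\{t\in I:\ \beta\text{ is a limit point of }T_n(t)\}\ge D.
$$
\item[(2)] If $D\ge0$, then $\dim\{t\in I:\limsup_n\check H_n(t)\ge\beta\}\le D$ almost surely. If $D<0$, then almost surely $\sup_I\check H_n<\beta$ for all large $n$.
\end{description}
\end{theorem}

\begin{corollary}\label{cor}
For fixed $m$, no $m$-increment estimator converges to $H$ uniformly on $I$ almost surely throughout the model (\ref{Z}). The estimator $\check H_n$ does so if $l=0$, $m=m(n)\to\infty$ and $m(n)=n^{o(1)}$.
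\end{corollary}

\section{An example: prices driven by Brownian motion}\label{ex}

Take $H\equiv1/2$, the reference value in the empirical study of \cite{PZ}. At $t_0=1/2$, strong consistency requires three increments, and three suffice. At $t_0=1/\sqrt2$ the corresponding number is five. With four increments, $\check H_n$ converges almost surely at every rational time. At each given irrational time its limit points almost surely fill $[1/2,3/4]$.

With $m=30$, the estimator $\check H_n$ converges almost surely at every given time. Yet for $0<\eps<1/26$, the times at which $1/2+\eps$ is a limit point form a set of dimension $1-26\eps$. The estimator thus displays a nontrivial spectrum of exponents, although $H$ is constant. No $30$-increment estimator that is fBm-consistent on $I$ has a smaller spectrum there. These statements are asymptotic and do not quantify the error at a given sample size.

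\section{Conclusion}\label{con}

Condition (\ref{PZcond}) can be weakened to (\ref{star}). For radii satisfying (\ref{V}), no scale-free estimator allows a further weakening. An estimator that uses the size of the increments needs only a bounded window, whose least length depends on $H(t_0)$ and on the rationality of $t_0$.

This dependence comes from using all the grids $\{i/n\}$. Along $n=2^j$ one increment is enough, by (\ref{ball}) below and the Borel--Cantelli lemma. We have not determined the exact limit set of the LGQV estimator when $w(n)\sim c\log\log n$. Nor have we treated functions $\Phi$ for which $\partial_y\Phi$ vanishes.

\section{Proofs of the theorems}\label{proofs}

The positive constants $c,C$ do not depend on $n,N,M$ or $t$. They are uniform for Hurst indices in a compact subset of $(0,1)$. We often use the inequality
\begin{equation}\label{second}
\PP(S>0)\ge(\E S)^2/\E S^2\qquad\text{for }S\ge0 .
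\end{equation}

\subsection{Four Gaussian lemmas}

The first lemma reduces $Z$ to an fBm. Put $\Psi(s)=\partial_y\Phi(s,X(s))$.

\begin{lemma}\label{paths}
For each $\eta>0$ there is an almost surely finite $\Xi$ such that the following hold for all times in $[0,1]$.
\begin{description}
\item[(a)] $|B_\alpha(t)-B_\alpha(t')|\le\Xi|t-t'|^{\alpha-\eta}$ for all $\alpha\in[H_*,H^*]$.
\item[(b)] If $|t-s|\le h$, $|t'-s|\le h$ and $x=|B_{H(s)}(t)-B_{H(s)}(t')|$, then
$$
c_1x-\Xi h\le|Z(t)-Z(t')|\le c_2x+\Xi h .
$$
\end{description}
Moreover, write $\Delta f=f((i+1)/n)-f(i/n)$. For each $\gamma\in(0,1)$, almost surely,
\begin{equation}\label{freeze}
\sup_{s,i:\,|i/n-s|\le n^{-\gamma}}n^{H(s)}\big|\Delta Z-\Psi(s)\Delta B_{H(s)}\big|\longrightarrow0 .
\end{equation}
\end{lemma}

For an interval $J=[s,s+x]$ let $\xi_\alpha(J)=x^{-\alpha}(B_\alpha(s+x)-B_\alpha(s))$. Let $\Sigma_{\alpha,M}$ be the covariance matrix of $M$ consecutive unit increments of $B_\alpha$. Part (c) below is Pitt's strong local nondeterminism \cite{Pitt}.

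\begin{lemma}\label{cov}
Let $J,J'$ be intervals with $|J'|\le|J|$.
\begin{description}
\item[(a)] $|\E\,\xi_\alpha(J)\xi_\alpha(J')|\le C(|J'|/|J|)^c$.
\item[(b)] If $J,J'$ are at distance $h\ge|J|$, then $|\E\,\xi_\alpha(J)\xi_{\alpha'}(J')|\le C(|J|/h)^c$.
\item[(c)] If $0,t_1,\ldots,t_k$ are at distance at least $r$ from $t$, then
$$\Var\big(B_\alpha(t)\mid B_\alpha(t_1),\ldots,B_\alpha(t_k)\big)\ge cr^{2\alpha}.$$
\item[(d)] The least eigenvalue of $\Sigma_{\alpha,M}$ is at least $cM^{-2}$.
\end{description}
\end{lemma}

\begin{lemma}\label{dec}
Let $G\in\R^M$ and $G'\in\R^{M'}$ be standard Gaussian vectors. Assume that they are jointly Gaussian, with a cross-covariance matrix of operator norm $\kappa\le1/2$. If the Borel sets $E,E'$ lie in the centered balls of radius $R$, then
$$
\PP(G\in E,G'\in E')\le e^{\kappa(M+M'+R^2)}\,\PP(G\in E)\,\PP(G'\in E').
$$
\end{lemma}

\begin{lemma}\label{tilt}
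Let $\alpha\in(0,1)$ and $\eps'>0$. There is $\delta>0$ such that each $\beta\in[\alpha-\delta,\alpha)$ has a constant $c_\beta>0$ with the following property. Let $G\sim N(0,\Sigma_{\alpha,M})$ and $Q_\beta=N(0,c_\beta\Sigma_{\beta,M})$. For all large $M$ and every Borel set $E$ with $Q_\beta(E)\ge3/4$,
$$
\PP\big(G\in E,\ |\Sigma_{\alpha,M}^{-1/2}G|^2\le4M\big)\ge e^{-\eps'M}.
$$
\end{lemma}

\subsection{Proof of Theorem \ref{th1}}

A filtered value is a fixed linear combination of $p$ increments. So (\ref{V}), (\ref{freeze}) and the triangle inequality give, almost surely,
\begin{equation}\label{transfer}
n^{H(s)}\Big|V_n(Z,t)^{1/2}-|\Psi(s)|\,V_n(B_{H(s)},t)^{1/2}\Big|\longrightarrow0,
\end{equation}
uniformly for $t$ in a compact subset of $(0,1)$ and $|s-t|\le1/n$.

\medskip\noindent\textbf{Sufficiency.}
Let $\sigma_\alpha^2=\Var\sum_ka_kB_\alpha(k)>0$, and for $\lambda\in[1/2,1]$ let
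$$
U_M(u,\lambda)=\Big(\frac1M\sum_{i=0}^{M-1}\Big(\sum_ka_kB_\alpha\big(u+(i+k)\lambda\big)\Big)^2\Big)^{1/2}.
$$
The filtered sequence is stationary. Its spectral density is a multiple of
$$\Big|\sum_ka_ke^{ikx}\Big|^2\sum_{j\in\mathbb Z}|x+2\pi j|^{-2\alpha-1},$$
which is bounded because $a$ has two vanishing moments. Hence $U_M(u,\lambda)$ is a $CM^{-1/2}$-Lipschitz function of a standard Gaussian vector, with $\E U_M^2=\sigma_\alpha^2\lambda^{2\alpha}$. By Gaussian concentration, for each fixed $\eta>0$,
\begin{equation}\label{conc}
\PP\big(|U_M(u,\lambda)-\sigma_\alpha\lambda^\alpha|>\eta\big)\le Ce^{-cM}.
\end{equation}

Cover $[-M,M]\times[1/2,1]$ by a net of mesh $M^{-1-2/\alpha}$. It has polynomially many points. Replacing $(u,\lambda)$ by the nearest net point moves each sampling time by at most $CM^{-2/\alpha}$. By self-similarity and the Gaussian tail of suprema, the oscillation of $B_\alpha$ on an interval of length $CM^{-2/\alpha}$ exceeds $1/M$ with probability at most $Ce^{-cM^2}$. Polynomially many such intervals account for all the moves. A union bound therefore gives
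\begin{equation}\label{unif}
\PP\Big(\sup_{|u|\le M,\ 1/2\le\lambda\le1}|U_M(u,\lambda)-\sigma_\alpha\lambda^\alpha|>2\eta\Big)\le Ce^{-cM}.
\end{equation}

Let $\alpha=H(t_0)$, $N=2^j$ and $N\le n<2N$. The number $M$ of terms in $V_n(\cdot,t_0)$ satisfies $|M-2w(n)|\le1$, so $M\ge w(n)\ge w_j^*$. We have
$$N^{2\alpha}V_n(B_\alpha,t_0)=\frac{M}{2w(n)}\,U_M(u,N/n)^2$$
for some $|u|\le M$, where $U_M$ is computed from the fBm $N^\alpha(B_\alpha(t_0+\cdot/N)-B_\alpha(t_0))$. Sum (\ref{unif}) over $M\ge w_j^*$ and then over $j$. The sum is finite by (\ref{star}), so $n^{2\alpha}V_n(B_\alpha,t_0)\to\sigma_\alpha^2$ almost surely. With (\ref{transfer}) this gives
\begin{equation}\label{limit}
n^{2H(t)}V_n(Z,t)\longrightarrow\Psi(t)^2\sigma_{H(t)}^2>0
\end{equation}
at $t=t_0$, which proves (1).

For the first claim of (3), take $s=\lfloor nt\rfloor/n$ in (\ref{transfer}). As $t$ ranges over $I$, there are only $O(n)$ distinct variables $V_n(B_{H(s)},t)$. If $w(n)/\log n\to\infty$, then $\sum_nne^{-cw(n)}<\infty$ for every $c>0$. By (\ref{conc}), the convergence (\ref{limit}) is then almost surely uniform on $I$.

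\medskip\noindent\textbf{Necessity at one time.}
Suppose that $\sum_je^{-\eps w_j^*}=\infty$. Go through the indices in order of increasing $w_j^*$, and select $j$ unless some index $k$ already selected has $|j-k|\le w_j^*$. The selected set $\mathcal J$ satisfies
\begin{equation}\label{sep}
|j-k|>\max\{w_j^*,w_k^*\}\qquad\text{for distinct }j,k\in\mathcal J .
\end{equation}
For every $j$ there is $k\in\mathcal J$ with $w_j^*\ge\max\{w_k^*,|j-k|\}$, and then $e^{-\eps w_j^*}\le e^{-\eps w_k^*/2}e^{-\eps|j-k|/2}$. It follows that $\sum_{k\in\mathcal J}e^{-\eps w_k^*/2}=\infty$.

Let $G_n$ be $(2n)^\alpha$ times the vector of increments of $B_\alpha$ on $\{i/2n:|i/2n-t_0|\le Lv(n)\}$. Its dimension $M_n$ tends to infinity and is at most $4Lw(n)$. Apply Lemma \ref{tilt} with $\eps'=\eps/(8L)$, and fix $\beta\in[\alpha-\delta,\alpha)$. We claim that, for any Borel sets $E_n\subset\R^{M_n}$,
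\begin{equation}\label{claim}
Q_\beta(E_n)\to1\quad\Longrightarrow\quad\PP(G_n\in E_n\text{ infinitely often})=1 .
\end{equation}
Let $n_j$ attain the minimum $w_j^*$, and let $F_j$ be the event of Lemma \ref{tilt} for $G_{n_j}$ and $E_{n_j}$. Then $\sum_{j\in\mathcal J}\PP(F_j)=\infty$. For distinct $j,k\in\mathcal J$, both dimensions are at most $4L|j-k|$ by (\ref{sep}). By Lemma \ref{cov}(a),(d), the two standardized vectors have a cross-covariance of norm at most $C|j-k|^32^{-c|j-k|}$. For large $j,k$, Lemma \ref{dec} yields
$$
\PP(F_j\cap F_k)\le\exp\big(C|j-k|^42^{-c|j-k|}\big)\PP(F_j)\PP(F_k).
$$
By (\ref{sep}), the exponential factor tends to $1$ as $\min\{j,k\}\to\infty$. Applying (\ref{second}) to sums of the indicators of $F_j$, over $j\in\mathcal J$ with $j\ge j_0$, proves (\ref{claim}).

A scale-free $T_n(t_0)$ is a function of $G_n$ that is invariant under positive scaling. So fBm-consistency gives $Q_\beta(|T_n-\beta|\le\eta)\to1$ for each $\eta>0$. By (\ref{claim}), $\beta$ is almost surely a limit point. Take all rational $\beta\in[\alpha-\delta,\alpha)$ and recall that the set of limit points is closed. This proves the first claim of (2).

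Now let $v(2n)=O(v(n))$. For a suitable $L$, the pair
$$(2n)^{2\alpha}\big(V_n(B_\alpha,t_0),\,V_{2n}(B_\alpha,t_0)\big)$$
is a function of $G_n$. Under $Q_\beta$ it tends in probability to $c_\beta\sigma_\beta^2(2^{2\beta},1)$, by (\ref{conc}). By (\ref{claim}), this point is almost surely a limit point of the pair. Then (\ref{transfer}) shows that $\beta$ is a limit point of $\widehat H_n(t_0)$ whenever $H(t_0)=\alpha$. This completes (2).

\medskip\noindent\textbf{Necessity on an interval.}
Suppose that $w(n)\le K\log n$ for infinitely many $n$, and consider only these $n$. Apply Lemma \ref{tilt} with $\eps'=1/(16LK)$ and $\beta=\alpha-\delta$. Take $\lfloor\sqrt n\rfloor$ equally spaced times $t$ across $I$, and at each of them let $E=\{|T_n(t)-\beta|\le\delta/2\}$. Each resulting event has probability at least $n^{-1/4}$. Their windows are at least $c\sqrt n$ grid steps apart. By Lemma \ref{cov}(b),(d) and Lemma \ref{dec}, the probability that two of the events both occur is at most $1+o(1)$ times the product of their probabilities. By (\ref{second}), one of them occurs with probability tending to $1$. Hence $\limsup_n\sup_I|T_n-\alpha|\ge\delta/2$ almost surely. \hfill$\square$

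\subsection{Estimates for fixed windows}

In this subsection $I$ is an interval or a single point, and $\max_IH<\beta<1$. For $t\in I$ we write
$$\alpha=H(t),\qquad\eps=\beta-H(t).$$
For a window $\tau$ let $\omega(f,\tau)=\max_{1\le k\le m}|f(\tau_k)-f(\tau_{k-1})|$. Since $\Sigma_{\alpha,m}$ is nondegenerate, a window of spacing $1/n$ satisfies
\begin{equation}\label{ball}
c\min\{1,xn^\alpha\}^m\le\PP\big(\omega(B_\alpha,\tau)\le x\big)\le C(xn^\alpha)^m .
\end{equation}
The next proposition gives all our upper bounds.

\begin{proposition}\label{cover}
Let $t\in I$ and $N=2^j$, and consider one of two families of windows with $N\le n<2N$:
\begin{itemize}
\item the windows $\tau_n(t)$ for one fixed time $t$, in which case $d=d(t)$;
\item the windows $\tau_n(t')$ with $|t'-t|\le1/N$, in which case $d=2$.
\end{itemize}
For each $\eta>0$ there are events $\mathcal M_N(t)$ with
\begin{equation}\label{first}
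\PP(\mathcal M_N(t))\le CN^{\min\{1,d\eps/\alpha\}-m\eps+m\eta}
\end{equation}
and the following property. Almost surely, for all large $N$, uniformly in $t$, the event $\mathcal M_N(t)$ occurs whenever $\check H_n\ge\beta$ on some window of the family.
\end{proposition}

\begin{proof}
Let $r=N^{-\eps/\alpha}$. Choose a maximal subfamily that is $r/N$-separated in the maximum norm. The whole family has $O(N)$ members. A window is determined by its first point and its spacing, and this pair lies in a square of side $C/N$. For the windows of a fixed rational time, the pair lies on finitely many segments of that square. The subfamily therefore has at most $C\min\{N,r^{-d}\}$ members.

Let $\mathcal M_N(t)$ be the event that $\omega(B_\alpha,\tau')\le N^{-\beta+\eta}$ for some $\tau'$ in the subfamily. Then (\ref{first}) follows from (\ref{ball}).

If $\check H_n\ge\beta$ on $\tau$, then $\omega(Z,\tau)\le N^{-\beta}$. Since $\beta<1$, Lemma \ref{paths}(b) gives $\omega(B_\alpha,\tau)=O(N^{-\beta})$, with a random constant independent of $t$. Some $\tau'$ in the subfamily is within $r/N=N^{-\beta/\alpha}$ of $\tau$. By Lemma \ref{paths}(a), $\omega(B_\alpha,\tau')\le N^{-\beta+\eta}$ for large $N$.
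\end{proof}

The lower bounds rest on the events
$$
A_n(t)=\big\{\omega(B_{H(t)},\tau_n(t))\le n^{-\beta}\big\}.
$$
By (\ref{ball}), their probabilities lie between $cn^{-m\eps}$ and $Cn^{-m\eps}$. We first show that any fBm-consistent estimator is close to $\beta$ on nearly all of $A_n(t)$.

\begin{lemma}\label{fool}
Let $T_n$ be an $m$-increment estimator that is fBm-consistent on $I$. There are numbers $R_n\to\infty$ and events $A_n'(t)\subset A_n(t)$ such that
\begin{itemize}
\item $\PP(A_n'(t))/\PP(A_n(t))\to1$ uniformly on $I$;
\item almost surely, for all large $n$ and all $t\in I$, the event $A_n'(t)$ implies $|T_n(t)-\beta|\le1/R_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Record the values of a process $f$ on $\tau_n(t)$ as
$$Y(f)=\big(f(\tau_0),\,f(\tau_1)-f(\tau_0),\ldots,f(\tau_m)-f(\tau_{m-1})\big).$$
Multiply the last $m$ coordinates of $Y(X)$ by $n^\alpha$. We have $\|X(\tau_k)-B_\alpha(\tau_k)\|_{L^2}\le C/n$. Together with Lemma \ref{cov}(a), this shows that the resulting covariance matrix converges, uniformly on $I$, to the block diagonal matrix with blocks $\Var B_\alpha(t)$ and $\Sigma_{\alpha,m}$. So for large $n$ the density of $Y(X)$ is at most $Cn^{m\alpha}$. Each $\Phi(\tau_k,\cdot)$ is a diffeomorphism whose derivative has modulus at least $c_1$. Hence the density of $Y(Z)$ is also at most $Cn^{m\alpha}$.

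The same convergence of covariances, applied to $B_\beta$, shows that the density of $Y(B_\beta)$ is at least $c_Rn^{m\beta}$ on the box
$$\mathcal K_{n,R}=[-R,R]\times[-Rn^{-\beta},Rn^{-\beta}]^m.$$
Let $F_{n,R}(t)$ be the part of this box on which $|T_n(t)-\beta|>1/R$. Comparing the two densities gives
$$
\PP\big(Y(Z)\in F_{n,R}(t)\big)\le C_R\,n^{-m\eps}\,\PP\big(Y(B_\beta)\in F_{n,R}(t)\big).
$$
For fixed $R$ the right side is $o(n^{-m\eps})$ uniformly on $I$, by fBm-consistency. This remains true for $R=R_n$ if $R_n\to\infty$ slowly enough. Put
$$A_n'(t)=A_n(t)\setminus\{Y(Z)\in F_{n,R_n}(t)\}.$$
The first assertion follows. By Lemma \ref{paths}(b) and the boundedness of $Z$, almost surely for all large $n$ the event $A_n(t)$ forces $Y(Z)\in\mathcal K_{n,R_n}$. This gives the second assertion.
\end{proof}

Next we compare two overlapping windows. Put $\eta_0=1/(8m)$. For given $t$ and $N$, write $\lambda_n=N/n$ and $x_n=\{nt\}$.

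\begin{lemma}\label{two}
Let $n\ne n'$ lie in $[N,(1+\eta_0)N]$, with $x_n,x_{n'}\in[0,\eta_0]$. Put $\rho=\max\{|\lambda_n-\lambda_{n'}|,|x_n-x_{n'}|\}$. Then
$$
\PP\big(A_n(t)\cap A_{n'}(t)\big)\le C\rho^{-m\alpha}\,\PP(A_n(t))\,\PP(A_{n'}(t)).
$$
\end{lemma}

\begin{proof}
After centering at $t$ and magnifying by $N$, the two windows consist of the points $s_k=\lambda_n(k-l-x_n)$ and $s_k'=\lambda_{n'}(k-l-x_{n'})$. Both $s_k$ and $s_k'$ are within $1/4$ of $k-l$. Points with different indices are therefore at least $1/2$ apart.

The difference $s_k'-s_k$ is affine in $k$. Suppose that $|s_k'-s_k|\le y$ for two values of $k$. Then $|\lambda_n-\lambda_{n'}|\le2y$ and $|\lambda_nx_n-\lambda_{n'}x_{n'}|\le(2m+1)y$, so $\rho\le(4m+6)y$. Consequently there is $k_0$ such that $|s_k'-s_k|\ge c\rho$ for all $k\ne k_0$.

The process $\widetilde B(s)=N^\alpha\big(B_\alpha(t+s/N)-B_\alpha(t+s_{k_0}'/N)\big)$ is an fBm with its origin at $s'_{k_0}$. Condition on $\widetilde B(s_0),\ldots,\widetilde B(s_m)$, which determine $A_n(t)$. Then reveal the $m$ values $\widetilde B(s_k')$, $k\ne k_0$, one at a time. By Lemma \ref{cov}(c), each has conditional variance at least $c\rho^{2\alpha}$. On $A_{n'}(t)$ each has modulus at most $mN^{-\eps}$. Thus the conditional probability of $A_{n'}(t)$ is at most $C(N^{-\eps}\rho^{-\alpha})^m$.
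\end{proof}

Arithmetic enters in the choice of a well separated set of windows. Fix $d\in\{1,2\}$ and $0<\theta<1/d$. Call $(t,N)$ \emph{admissible} if there is an irreducible fraction $p'/q$ such that
\begin{align*}
&t=p'/q,\quad q\le N^{1-\theta}/2 &&\text{when }d=1,\\
&|t-p'/q|\le q^{-2},\quad 3N^\theta\le q\le N^{1-\theta}/2 &&\text{when }d=2.
\end{align*}

\begin{proposition}\label{block}
Let $A_n'(t)$ be as in Lemma \ref{fool}. For large $N$ and admissible $(t,N)$ with $t\in I$, there is a set $\mathcal N$ of integers in $[N,2N)$ such that
$$
S_N(t)=\frac1{\#\mathcal N}\sum_{n\in\mathcal N}\frac{\mathbf 1_{A_n'(t)}}{\PP(A_n'(t))}
$$
satisfies $\E S_N(t)=1$ and
\begin{equation}\label{energy}
\E S_N(t)^2\le C\big(N^{m\eps-d\theta}+N^{\theta(m\alpha-d)_+}\log N\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $r=N^{-\theta}$. Cut $[N,(1+\eta_0)N]$ into intervals of length $rN\ge2q$, and keep every second complete interval. If $d=1$, choose a multiple of $q$ in each; these integers have $x_n=0$.

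If $d=2$, also cut $[0,\eta_0]$ into arcs of length $r\ge3/q$, and keep every second complete arc. Consider $q$ consecutive integers $n_0+k$, $0\le k<q$. The numbers $n_0t+kp'/q$ are equally spaced modulo $1$, and each is less than $1/q$ away from $(n_0+k)t$. So every kept arc contains $x_n$ for some $n$ in every kept interval. Choose one such $n$ for each pair of an interval and an arc.

In both cases we obtain a set $\mathcal N$ with $\#\mathcal N\ge cr^{-d}$. Its points $(\lambda_n,x_n)$ are $cr$-separated, and for $\rho\ge cr$ at most $C(\rho/r)^d$ of them lie within distance $\rho$ of a given one.

For large $N$ we have $\PP(A_n')\ge\PP(A_n)/2$. The diagonal terms of $\E S_N^2$ thus contribute at most $Cr^dN^{m\eps}$. By Lemma \ref{two}, the other terms contribute at most $C\sum\rho^{d-m\alpha}$, where $\rho$ runs over the powers of $2$ in $[cr,1]$. This gives (\ref{energy}).
\end{proof}

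\subsection{Proof of Theorem \ref{th2}}

Write $d=d(t_0)$. Lemma \ref{paths}(a),(b) gives $\liminf_n\check H_n(t_0)\ge\alpha$ almost surely. Let $\beta=\alpha+\eps<1$ with $\eps>0$. If $m\alpha>d$, or if $\eps>1/m$, the exponent in (\ref{first}) is negative for small $\eta$. The Borel--Cantelli lemma along $N=2^j$ then gives $\check H_n(t_0)<\beta$ for all large $n$. This proves (1). It also shows that the limit points of $\check H_n(t_0)$ always lie in the interval stated in (2). The estimator $\check H_n$ is fBm-consistent by self-similarity, so only the lower bound in (2) remains.

Let $m\alpha\le d$, $0<\eps<1/m$ and $\beta=\alpha+\eps<1$. Choose $\theta=m\eps/d$, which is less than $1/d$. By (\ref{energy}),
$$\E S_N(t_0)^2\le C\log N$$
for large admissible $N$. Fix a large integer $K$, and let $\mathcal A$ be the set of powers $N$ of $K$ for which $(t_0,N)$ is admissible. We claim that
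\begin{equation}\label{div}
\sum_{N\in\mathcal A}\frac1{\log N}=\infty .
\end{equation}
If $t_0$ is rational, all large powers of $K$ belong to $\mathcal A$. If $t_0$ is irrational, there are irreducible fractions $p'/q$ with $|t_0-p'/q|\le q^{-2}$ and $q$ arbitrarily large. For each of them, $\mathcal A$ contains all the powers of $K$ between $(2q)^{1/(1-\theta)}$ and $(q/3)^{1/\theta}$. As $q\to\infty$ these ranges move to infinity, and the sum of $1/\log N$ over such a range tends to
$$\frac1{\log K}\log\frac{1-\theta}\theta>0.$$
So the series fails the Cauchy criterion, and (\ref{div}) holds for every irrational $t_0$.

For $N<N'$ in $\mathcal A$, the spacings of the windows in $S_N$ and $S_{N'}$ differ by a factor of at least $K/2$. On $A_n(t_0)$ the standardized vector of increments lies in a ball of fixed radius. Hence Lemmas \ref{cov}(a), \ref{dec} and \ref{fool} give
$$\E S_N(t_0)S_{N'}(t_0)\le1+CK^{-c}$$
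once $N$ is large. Let $S=\sum S_N(t_0)/\log N$, summed over $N\in\mathcal A\cap[N_0,N_1]$ with $N_0$ large. Then
$$
\E S^2\le C\,\E S+(1+CK^{-c})(\E S)^2,
$$
and $\E S\to\infty$ as $N_1\to\infty$, by (\ref{div}). By (\ref{second}), some $A_n'(t_0)$ with $n\ge N_0$ occurs with probability at least $(1+CK^{-c})^{-1}$. Let $N_0\to\infty$ and then $K\to\infty$. We find that almost surely $A_n'(t_0)$ occurs infinitely often.

By Lemma \ref{fool}, $\beta$ is almost surely a limit point of $T_n(t_0)$. Taking a countable dense set of values of $\beta$ finishes the proof. \hfill$\square$

\subsection{Proofs of Theorem \ref{th3} and Corollary \ref{cor}}

We use the identity
\begin{equation}\label{D}
1-D_m(\alpha,\beta)=\big(m\eps-\min\{1,2\eps/\alpha\}\big)_+,\qquad\eps=\beta-\alpha .
\end{equation}

\noindent\textbf{Upper bound.}
For $N=2^j$, cover $I$ by $O(N)$ intervals of radius $1/N$ centered at points $t\in I$. Mark those for which $\mathcal M_N(t)$ occurs, using the second family in Proposition \ref{cover}. By (\ref{first}) and (\ref{D}), the expected number of marked intervals is at most $CN^{D+m\eta}$.

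If $D<0$ and $\eta$ is small, almost surely no interval is marked for large $N$. Since $\check H_n$ takes finitely many values on $I$, this gives $\sup_I\check H_n<\beta$ for large $n$.

Let $D\ge0$ and $s>D+m\eta$. The sum of the $s$-th powers of the lengths of all marked intervals has finite expectation. Every $t$ with $\check H_n(t)\ge\beta$ infinitely often lies in infinitely many marked intervals. Letting $\eta\to0$, we see that such times form a set of dimension at most $D$. Apply this with $\beta'<\beta$ in place of $\beta$, and let $\beta'\uparrow\beta$. Since $D$ is continuous in $\beta$, part (2) follows.

\medskip\noindent\textbf{Lower bound.}
We need the following form of the mass transference principle (Jaffard \cite{Jaf}, Beresnevich and Velani \cite{BV}).
\begin{quote}
Let $r_i\to0$ and $0<\gamma<1$. If almost every point of an interval $J$ lies in infinitely many intervals $(y_i-r_i^\gamma,y_i+r_i^\gamma)$, then the points of $J$ that lie in infinitely many intervals $(y_i-r_i,y_i+r_i)$ form a set of dimension at least $\gamma$.
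\end{quote}
Fix $0<\gamma<\gamma_1<\gamma_2<D$. By (\ref{D}) and continuity, there are an open interval $J\subset I$ and $\theta\in(0,1/2)$ such that, for all $t\in J$,
$$\theta\le\eps/\alpha\qquad\text{and}\qquad(m\eps-2\theta)_+\le1-\gamma_2 .$$
We use Proposition \ref{block} with $d=2$. Since $\theta(m\alpha-2)\le m\eps-2\theta$, every admissible $(t,N)$ with $t\in J$ and $N$ large satisfies
\begin{equation}\label{en2}
\E S_N(t)^2\le CN^{1-\gamma_2}\log N .
\end{equation}

Most times are admissible. Indeed, let $Q=N^{1-\theta}/2$. By Dirichlet's theorem, every $t$ has an irreducible approximation with $q\le Q$ and $|t-p'/q|\le1/(qQ)$. If $(t,N)$ is not admissible, then $q<3N^\theta$. So the set $\mathcal B_N$ of inadmissible $t\in[0,1]$ has measure at most $CN^{2\theta-1}$. The function
$$t\longmapsto N^{\gamma_1}\big|\mathcal B_N\cap[t,t+N^{-\gamma_1}]\big|$$
has integral $|\mathcal B_N|$, which is summable along $N=2^j$. Along that sequence it therefore tends to $0$ for almost every $t$.

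Fix such a $t\in J$. For large $N=2^j$, the interval $[t,t+N^{-\gamma_1}]$ contains at least $cN^{1-\gamma_1}/\log N$ admissible times that are $(\log N)/N$ apart. For two of them, $t'\ne t''$, Lemmas \ref{cov}(b), \ref{dec} and \ref{fool} give $\E S_N(t')S_N(t'')\le1+o(1)$ uniformly. Let $S$ be the average of $S_N$ over these times. Then $\E S=1$, and by (\ref{en2}),
$$
\E S^2\le1+o(1)+CN^{\gamma_1-\gamma_2}(\log N)^2\longrightarrow1 .
$$
So $\PP(S>0)\to1$. Almost surely, for infinitely many $N$, some event $A_n'(t')$ occurs with $N\le n<2N$ and $|t'-t|\le N^{-\gamma_1}$. By Fubini's theorem, almost surely this holds for almost every $t\in J$.

Consider the cells $[i/n,(i+1)/n)$ that meet $J$ and on which $|T_n-\beta|\le1/R_n$. By Lemma \ref{fool}, almost every $t\in J$ is within $Cn^{-\gamma_1}$ of the centers of infinitely many of them. For large $n$ this distance is less than $(2n)^{-\gamma}$. By the mass transference principle, the points of $J$ that lie in infinitely many such cells form a set of dimension at least $\gamma$. At each of these points, $\beta$ is a limit point of $T_n$. Letting $\gamma\uparrow D$ along a sequence proves (1). \hfill$\square$

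\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
An estimator that converges uniformly almost surely throughout the model is fBm-consistent on $I$. For $Z=B_\alpha$ and $\beta$ slightly larger than $\alpha$ we have $D>0$, so Theorem \ref{th3}(1) gives a contradiction.

For the second claim, apply Theorem \ref{th3}(2) on finitely many short intervals covering $I$. For each fixed $m$ this gives $\limsup_n\sup_I(\check H_n-H)\le2/m$ almost surely. When $l=0$, the estimator is nonincreasing in $m$, so this upper limit is at most $0$ if $m(n)\to\infty$. By Lemma \ref{paths}(a),(b) and $m(n)=n^{o(1)}$, we also have $\liminf_n\inf_I(\check H_n-H)\ge0$. \hfill$\square$

\section{Appendix}

\subsection{Proof of Lemma \ref{paths}}
Define $\dot B_\alpha$ by multiplying the kernel in (\ref{mBm}) by $-\log|\xi|$. Let $\eta$ be small and $\alpha,\alpha'\in[\alpha_0,\alpha_0+\eta]$. For $F=B$ and $F=\dot B$, the isometry gives
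$$\|F_\alpha(t)-F_{\alpha'}(t')\|_{L^2}\le C\big(|t-t'|^{\alpha_0-\eta}+|\alpha-\alpha'|\big).$$
Apply Kolmogorov's criterion on finitely many such strips, and rename $\eta$. This gives continuous versions of both fields that satisfy (a). The identity $B_{\alpha'}-B_\alpha=\int_\alpha^{\alpha'}\dot B_u\ud u$ holds in $L^2$, hence everywhere by continuity.

Since $H$ is Lipschitz, it follows that $|X(t)-B_{H(s)}(t)|\le\Xi|t-s|$. The derivatives of $\Phi$ up to order two are bounded on $[0,1]\times[-\|X\|_\infty,\|X\|_\infty]$. The mean value theorem now gives (b).

For (\ref{freeze}), we have, with random constants,
$$
\Delta X-\Delta B_{H(s)}=\int_{H(s)}^{H(i/n)}\Delta\dot B_u\ud u+O(n^{-1})=O\big(n^{-H(s)-\gamma+\eta}+n^{-1}\big).
$$
The path $X$ is H\"older continuous of order $H_*/2$. So the mean value theorem gives
$$\Delta Z=\big(\Psi(s)+O(n^{-\gamma H_*/2})\big)\Delta X+O(n^{-1}).$$
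Finally $\Delta B_{H(s)}=O(n^{-H(s)+\eta})$. Taking $\eta<\gamma H_*/2$ proves (\ref{freeze}). \hfill$\square$

\subsection{Proof of Lemma \ref{cov}}
(a) By translation and scaling, take $J=[0,1]$ and $J'=[s,s+x]$ with $x\le1$. The covariance is a constant times $x^{-\alpha}(\phi(s+x)-\phi(s))$, where $\phi(s)=|s|^{2\alpha}-|s-1|^{2\alpha}$. The function $\phi$ is H\"older continuous on $\R$ of order $\min\{2\alpha,1\}$. This gives the bound $Cx^{\min\{\alpha,1-\alpha\}}$.

(b) By (\ref{mBm}), the cross-covariance of $B_\alpha$ and $B_{\alpha'}$ is the covariance of $B_{(\alpha+\alpha')/2}$. Its mixed derivative off the diagonal is $O(|s-t|^{\alpha+\alpha'-2})$. Integration over $J\times J'$ gives the bound $C(|J|/h)^{1-\alpha}(|J'|/h)^{1-\alpha'}$.

(c) For real $b_i$ let $\mu=\delta_t-\sum_ib_i\delta_{t_i}-(1-\sum_ib_i)\delta_0$. The variance of $B_\alpha(t)-\sum_ib_iB_\alpha(t_i)$ is a constant times $\int|\widehat\mu(\xi)|^2|\xi|^{-2\alpha-1}\ud\xi$. Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=1$. Fourier inversion and the Cauchy--Schwarz inequality give
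$$
1=\int\psi\Big(\frac{s-t}r\Big)\mu(\mathrm ds)\le Cr^{-\alpha}\Big(\int|\widehat\mu(\xi)|^2|\xi|^{-2\alpha-1}\ud\xi\Big)^{1/2}.
$$

(d) Up to a universal constant, $\Sigma_{\alpha,M}$ is the Toeplitz matrix of
\begin{equation}\label{spec}
f_\alpha(x)=|e^{ix}-1|^2\sum_{k\in\mathbb Z}|x+2\pi k|^{-2\alpha-1},\qquad|x|\le\pi .
\end{equation}
We have $f_\alpha(x)\ge c|e^{ix}-1|^2$. The Toeplitz matrix of $|e^{ix}-1|^2$ has least eigenvalue $2-2\cos(\pi/(M+1))$. \hfill$\square$

\subsection{Proof of Lemma \ref{dec}}
The joint covariance is $\mathrm{Id}+K$ with $\|K\|=\kappa$. The ratio of the joint density to the product density at $z$ is
$$
\det(\mathrm{Id}+K)^{-1/2}\exp\Big(\tfrac12\big\langle z,(\mathrm{Id}-(\mathrm{Id}+K)^{-1})z\big\rangle\Big)\le(1-\kappa)^{-(M+M')/2}e^{\kappa|z|^2/2}.
$$
On $E\times E'$ we have $|z|^2\le2R^2$. Also $(1-\kappa)^{-1/2}\le e^\kappa$ for $\kappa\le1/2$. \hfill$\square$

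\subsection{Proof of Lemma \ref{tilt}}
For $\beta<\alpha$ put $c_\beta=\inf_{0<|x|\le\pi}f_\alpha(x)/f_\beta(x)$. The terms $k=0$ in (\ref{spec}) have ratio $|x|^{-2(\alpha-\beta)}\ge\pi^{-2(\alpha-\beta)}$. The sum over $k\ne0$ is positive and jointly continuous in $x$ and the index. Hence $c_\beta>0$ and $\liminf_{\beta\uparrow\alpha}c_\beta\ge1$.

Since $c_\beta\Sigma_{\beta,M}\le\Sigma_{\alpha,M}$, the density of $Q_\beta$ with respect to the law of $G$ is at most
$$\Lambda_M=\big(\det\Sigma_{\alpha,M}/\det(c_\beta\Sigma_{\beta,M})\big)^{1/2}.$$
Szeg\H o's limit theorem \cite{GS} states that, if $f\ge0$ and both $f$ and $\log f$ are integrable, then $M^{-1}$ times the logarithm of the $M$-th Toeplitz determinant of $f$ tends to $(2\pi)^{-1}\int_{-\pi}^\pi\log f$. Therefore
$$
\frac2M\log\Lambda_M\longrightarrow\frac1{2\pi}\int_{-\pi}^\pi\log\frac{f_\alpha}{f_\beta}\ud x-\log c_\beta .
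$$
By dominated convergence, this limit is at most $\eps'$ when $\alpha-\beta$ is small enough.

Under $Q_\beta$ the mean of $|\Sigma_{\alpha,M}^{-1/2}x|^2$ is at most $M$. By Markov's inequality, the set $E\cap\{|\Sigma_{\alpha,M}^{-1/2}x|^2\le4M\}$ has $Q_\beta$-measure at least $1/2$. Its probability under the law of $G$ is at least $1/(2\Lambda_M)$, which exceeds $e^{-\eps'M}$ for large $M$. \hfill$\square$

\end{document}
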